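# Binary Quantified Constraint Satisfaction Problems without the Broken-Angle Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao, Yin, and Zhou showed that a binary Quantified Constraint Satisfaction Problem (QCSP) is tractable if it has the broken-triangle property (BTP) under an ordering semi-compatible with its prefix and also meets a broken-angle condition. We determine what remains without that condition. First, we prove a decomposition theorem for quantified arc consistent problems with any BTP ordering: the universal variables that respect semi-compatibility can be treated one at a time. Second, we derive the exact complexity. With a semi-compatible BTP ordering, satisfiability is NP-complete even under unbounded alternation, and a satisfiable problem has a solution in which each existential variable depends on at most one universal variable. With an arbitrary BTP ordering, only the universal variables that violate semi-compatibility count towards alternation. Third, we obtain new tractable classes. Finally, we show that the corresponding min-of-max extendable class is PSPACE-complete.

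## Introduction

The Constraint Satisfaction Problem (CSP) is NP-complete, and its quantified version, the QCSP, is PSPACE-complete. The second problem is harder because a solution is a strategy, in which one existential choice may depend on the joint values of many universal variables. Restrictions that make the CSP easy often fail to remove this difficulty.

Structural restrictions illustrate the failure. QCSPs of bounded treewidth are tractable when the domain size and the number of alternations are also bounded (Chen 2004). With unbounded domains, trees are already PSPACE-hard (Gottlob, Greco, and Scarcello 2005). With unbounded alternation, so are Boolean formulas of bounded pathwidth (Atserias and Oliva 2014). Recent positive results use decompositions that take the prefix into account (Ganian and Gründel 2026), or eliminate sets of universal variables that have few neighbours (Eriksson et al. 2026). Among relational restrictions, the closest work to ours is the *collapsibility* of Chen (2008), developed by Carvalho et al. (2021). For constraint languages with suitable polymorphisms, it reduces a QCSP to a family of problems with boundedly many universal variables. The idea of such a reduction is Chen's. Our reduction needs a different proof, since our instances may contain arbitrary binary relations.

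The broken-triangle property (BTP) of Cooper, Jeavons, and Salamon (2010) is a hybrid restriction that generalizes tree structure; Cooper and Živný (2017) survey its many extensions for the CSP. Gao, Yin, and Zhou (2011) brought it to QCSPs. Their main class has two requirements. The BTP must hold under an ordering that is *semi-compatible* with the prefix, and a stronger *broken-angle* property must hold wherever this ordering reverses existential variables from different blocks.

This raises a question: what does the first requirement achieve alone? We know of no earlier upper bound for the resulting class other than PSPACE. We show that the class is NP-complete. Thus a semi-compatible BTP ordering removes the cost of alternation, and the broken-angle condition removes the remaining cost of search.

We first prove a decomposition theorem that applies to every BTP ordering. We call a universal variable *punctual* if the ordering treats it as semi-compatibility demands, and we show that punctual variables never have to be considered together. Second, we show that the complexity is that of the prefix with its punctual variables erased. Third, we use the decomposition to obtain tractable classes, including a hierarchy whose lowest level properly contains the broken-angle class. Finally, we show that the decomposition fails for min-of-max extendable problems, although Gao, Yin, and Zhou's tractability theorem has a min-of-max counterpart.

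## Preliminaries

### Problem Definitions

A binary QCSP $P=(V,Q,\Pi,D,C)$ has a set $V$ of $n$ variables. Each variable $x$ has a quantifier $Q(x)$ and a nonempty domain $D(x)$ of size at most $d$. The ordering $\Pi$ of $V$ gives the prefix. The constraints $C$ assign to each pair of distinct variables a relation $R_{xz}\subseteq D(x)\times D(z)$, with $R_{zx}$ the inverse of $R_{xz}$. An unconstrained pair has the *complete* relation $D(x)\times D(z)$. Domains and relations are listed explicitly.

$P$ is *satisfiable* if the quantified conjunction of its constraints is true. A *solution* is a winning strategy, which chooses each existential variable as a function of the earlier universal variables. *Deleting* a variable removes its quantifier and all its constraints. A *block* is a maximal run of equal quantifiers in the prefix.

The *support* of $\alpha\in D(x)$ in $z$ is $R_{xz}(\alpha)=\{\gamma:(\alpha,\gamma)\in R_{xz}\}$. Two sets are *comparable* if one contains the other. We write $x<_\Delta z$ if $x$ precedes $z$ in an ordering $\Delta$.

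**Definition 1.** *An ordering $\Delta$ of $V$ is a BTP ordering of $P$ if, for all distinct $x,x'<_\Delta z$ and all $(\alpha,\beta)\in R_{xx'}$, the supports $R_{xz}(\alpha)$ and $R_{x'z}(\beta)$ are comparable.*

In the terms of Gao, Yin, and Zhou (2011), this says that the reordered problem $P^\Delta$ satisfies the QBTP. The property does not involve the quantifiers. It survives the deletion of variables and of values. A CSP with a BTP ordering is decidable in polynomial time (Cooper, Jeavons, and Salamon 2010).

**Definition 2.** *A universal variable $u$ is punctual for $\Delta$ if every existential variable after $u$ in $\Pi$ is also after $u$ in $\Delta$. Otherwise it is late. The reduced prefix is obtained from the prefix by erasing the punctual variables.*

The ordering $\Delta$ is *semi-compatible* with the prefix if no variable is late and the universal variables have the same relative order in $\Pi$ and $\Delta$.

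**Definition 3.** *$\Delta$ meets the broken-angle condition if the following holds for every existential variable $x$. All supports $R_{zx}(\alpha)$ such that $z<_\Delta x$ and $z$ lies in a later existential block than $x$ are pairwise comparable.*

Unlike Definition 1, this condition also compares supports of incompatible values, and supports of two values of the same variable.

### Consistency and Orderings

$P$ is *quantified arc consistent* (QAC) if all supports are nonempty and $R_{xy}$ is complete whenever $y$ is universal and $x<_\Pi y$. In polynomial time one can either refute $P$ or make it QAC by deleting values of existential variables, without changing its satisfiability (Gent et al. 2008). BTP orderings and punctuality are unaffected.

Theorem 3 of Gao, Yin, and Zhou (2011) states that a QAC problem is satisfiable if it has a semi-compatible BTP ordering that meets the broken-angle condition. We call these problems the *broken-angle class*.

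**Lemma 1.** *Let $P$ be QAC, let $\Delta$ be a BTP ordering, and let $U$ be a set of punctual variables. Moving $U$ to the front of $\Delta$, in any order, gives a BTP ordering.*

*Proof.* If $u\in U$ and $z<_\Delta u$, then either $z$ is universal or $z<_\Pi u$. In both cases $R_{uz}$ is complete.

Now let $x,x'$ precede $z$ in the new ordering. If both precede $z$ in $\Delta$, the required comparability already holds. Otherwise one of them, say $x$, has been moved past $z$. Then $x\in U$ and $z<_\Delta x$, so every support $R_{xz}(\alpha)$ equals $D(z)$. □

Suitable orderings can be found by the variable elimination idea of Cooper, Jeavons, and Salamon (2010).

**Proposition 1.** *Given a QAC problem and a set $U$ of universal variables, one can in polynomial time find a BTP ordering for which all of $U$ is punctual, or determine that there is none.*

*Proof.* By Lemma 1, we may look for a BTP ordering that begins with $U$. Call $z\in W$ *removable from $W$* if the comparability in Definition 1 holds for all distinct $x,x'\in W\setminus\{z\}$. Starting with $W=V$, repeatedly remove a removable variable that is not in $U$.

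If we reach $W=U$, list $U$ first and then the removed variables in reverse order. This is a BTP ordering, since the relations inside $U$ are complete. Conversely, suppose that a suitable ordering exists. For any $W\supsetneq U$, the last variable of $W$ in that ordering is removable and lies outside $U$. So the procedure cannot get stuck. □

By trying polynomially many sets $U$, we can therefore find a BTP ordering with at most $m$ late variables, for fixed $m$, if one exists. The same holds for orderings whose late variables lie in a fixed number of blocks.

## Basic Decomposition

We work with restrictions of the domains, expressed as unary constraints.

**Definition 4.** *A box on $W\subseteq V$ is a map $A$ with $A(x)\subseteq D(x)$ for each $x\in W$. Consider the sentence whose prefix is that of $P$ restricted to $W$, and whose matrix consists of the constraints inside $W$ and the conditions $x\in A(x)$. The box is winning in $P$ if this sentence is true.*

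*Boxes $A_1,\dots,A_r$ on disjoint sets are independent if $A_i(x)\times A_j(z)\subseteq R_{xz}$ whenever $i\ne j$.*

In this sentence every variable still ranges over its full domain. In particular, a winning box contains every value of each of its universal variables. Supports are always taken in the full domains. Inclusion between boxes is variable by variable.

**Lemma 2.**

1. *If $A\subseteq A'$ are boxes on the same set and $A$ is winning, then $A'$ is winning.*
2. *The restriction of a winning box to a subset of its variables is winning.*
3. *The union of independent winning boxes is winning.*

*Proof.* Parts 1 and 2 weaken the matrix, and vacuous quantifiers over nonempty domains can be dropped. In part 3, the constraints between different boxes follow from the unary conditions. The matrix is therefore equivalent to a conjunction of matrices on disjoint sets of variables, and the prefix distributes over this conjunction. □

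The next two lemmas are the core of the paper. The first concerns two properties, one of which holds in each play of a solution. It says that some solution has the same one of them in every play.

**Lemma 3 (splitting).** *Let $\Delta$ be a BTP ordering of $P$, let $A$ be a winning box on $W$, and let $v\in W$. Let $B\subseteq D(v)$ be comparable with $R_{xv}(\alpha)$ for all $x\in W$ with $x<_\Delta v$ and all $\alpha\in A(x)$. Define two boxes on $W$:*

- *$A^{\mathrm{in}}$ is obtained by replacing $A(v)$ with $A(v)\cap B$;*
- *$A^{\mathrm{over}}$ is obtained by removing, for each $x<_\Delta v$, all $\alpha\in A(x)$ with $R_{xv}(\alpha)\subseteq B$.*

*Then $A^{\mathrm{in}}$ or $A^{\mathrm{over}}$ is winning.*

Note that every value kept by $A^{\mathrm{over}}$ at a variable before $v$ has a support that contains $B$.

**Lemma 4 (merging).** *Let $\Delta$ be a BTP ordering of $P$. Let $L$ be an initial segment of $\Delta$, partitioned into $L_1,\dots,L_r$, where $r\geq1$ and parts may be empty. For each $j$, let $A_j$ be a winning box on $L_j\cup(V\setminus L)$. Suppose that the restrictions $A_j|_{L_j}$ are independent.*

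*Then there are a partition $V_1,\dots,V_r$ of $V$ with $L_j\subseteq V_j$, and independent winning boxes $A'_j$ on $V_j$, such that $A'_j(x)\subseteq A_j(x)$ for all $x\in V_j$.*

*Proof of Lemmas 3 and 4.* Let $S(m)$ be Lemma 3 for all problems and all boxes with at most $m$ universal variables. Let $M(m)$ be Lemma 4 for all problems and all systems in which each $A_j$ has at most $m$ universal variables. We prove both statements by a joint induction.

**Step 1: $S(0)$ holds.** Here $A$ contains an assignment $t$ that satisfies the constraints inside $W$. If $t(v)\in B$, then $t$ lies in $A^{\mathrm{in}}$. Otherwise, for each $x<_\Delta v$, the support $R_{xv}(t(x))$ contains $t(v)\notin B$. Then $t$ lies in $A^{\mathrm{over}}$.

**Step 2: $S(m)$ implies $M(m)$.** We use induction on
$$N=|V\setminus L|+\sum_j\sum_x|A_j(x)|.$$
If $L=V$, the given boxes are as required. Otherwise, let $v$ be the first variable of $V\setminus L$ in $\Delta$. Call $R_{xv}(\alpha)$ a *$j$-support* if $x\in L_j$ and $\alpha\in A_j(x)$. By independence and the BTP, every $i$-support is comparable with every $j$-support when $i\neq j$.

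Among all these supports choose one, $T_0$, of least cardinality, and let $j$ be such that it is a $j$-support. Let $B$ be the intersection of $D(v)$ and all $i$-supports with $i\ne j$. Each of those supports is comparable with $T_0$ and at least as large, so $T_0\subseteq B$.

Every $j$-support $T$ is comparable with $B$. Indeed, either $T$ contains some $i$-support with $i\ne j$, and hence contains $B$, or it is contained in all of them, and hence in $B$. The variables of $A_j$ before $v$ are exactly those of $L_j$. So $S(m)$ applies to $A_j$, $v$ and $B$, and leaves two cases.

(a) $A_j^{\mathrm{over}}$ is winning. Replace $A_j$ with it. The hypotheses still hold, and $N$ decreases because the value with support $T_0$ has been removed.

(b) $A_j^{\mathrm{in}}$ is winning. Replace $A_j$ with it, add $v$ to $L_j$, and drop $v$ from all other boxes. These boxes remain winning by Lemma 2. Independence is preserved because $B$ lies in every $i$-support with $i\ne j$. Again $N$ decreases.

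If there is no support to choose, take $j=1$ and $B=D(v)$, so that case (b) applies. In each case the conclusion for the new system implies the conclusion for the old one.

**Step 3: $S(m)$ and $M(m)$ imply $S(m+1)$.** Let $A$ have $m+1$ universal variables. By deleting the variables outside $W$, we may assume $W=V$. Let $y$ be the first universal variable of the prefix, and let $X$ be the set of variables before it in the prefix. Shrink $A$ on $X$ to the single values chosen by a winning strategy. The smaller box is winning and satisfies the hypothesis on $B$. By Lemma 2 it suffices to treat this box, which we again call $A$.

Let $P'$ be $P$ with $y$ made existential. It has $m$ universal variables and the same BTP ordering. For a box $E$ and $a\in D(y)$, let $E[a]$ be $E$ with $E(y)$ replaced by $E(y)\cap\{a\}$. Since no choice is left on $X$, every box $E\subseteq A$ satisfies
$$E\text{ is winning in }P\iff E[a]\text{ is winning in }P'\text{ for every }a\in D(y).\tag{1}$$
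The operation $[a]$ commutes with the operations "in" and "over", because each of them removes a fixed set of values.

Suppose that neither $A^{\mathrm{in}}$ nor $A^{\mathrm{over}}$ is winning in $P$. By (1), there are $a,b\in D(y)$ such that
$$A^{\mathrm{in}}[a]\text{ and }A^{\mathrm{over}}[b]\text{ are not winning in }P'.\tag{2}$$
Also by (1), $A[a]$ and $A[b]$ are winning in $P'$. Hence $S(m)$ shows that $A^{\mathrm{over}}[a]$ and $A^{\mathrm{in}}[b]$ are winning in $P'$.

Apply $M(m)$ in $P'$ with $L_1=\{x:x<_\Delta v\}$ and $L_2=\{v\}$. The first box is $A^{\mathrm{over}}[a]$ restricted to $V\setminus L_2$. The second is $A^{\mathrm{in}}[b]$ restricted to $V\setminus L_1$. Their restrictions to $L_1$ and $L_2$ are independent: the values kept on $L_1$ have supports containing $B$, and the values kept at $v$ lie in $B$.

Let $E$ be the union of the two resulting boxes. It is winning in $P'$ by Lemma 2. We have $E\subseteq A$. Moreover, $E$ lies within $A^{\mathrm{over}}$ on $L_1$ and within $A^{\mathrm{in}}$ at $v$. Therefore $E\subseteq A^{\mathrm{over}}$ and $E\subseteq A^{\mathrm{in}}$.

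The variable $y$ belongs to one of the two parts, so $E(y)\subseteq\{a\}$ or $E(y)\subseteq\{b\}$. In the first case $E\subseteq A^{\mathrm{in}}[a]$, and in the second $E\subseteq A^{\mathrm{over}}[b]$. By Lemma 2, both cases contradict (2). □

We can now state the main result.

**Theorem 1.** *Let $P$ be a QAC binary QCSP with a BTP ordering, and let $U$ be a nonempty set of punctual variables. For $u\in U$, let $P_u$ be obtained from $P$ by deleting $U\setminus\{u\}$. The following are equivalent:*

1. *$P$ is satisfiable.*
2. *$P_u$ is satisfiable for every $u\in U$.*
3. *There are a partition $(V_u)_{u\in U}$ of $V$ with $u\in V_u$, and independent winning boxes on its parts.*

*Proof.* Lemma 2 shows that 1 implies 2 and that 3 implies 1. Assume 2. By Lemma 1, we may suppose that $U$ is an initial segment of the ordering. Put $L_u=\{u\}$, and let $A_u$ be the box of full domains on $\{u\}\cup(V\setminus U)$. It is winning because $P_u$ is satisfiable. The restrictions to the sets $L_u$ are independent because relations between universal variables are complete. Lemma 4 gives 3. □

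**Corollary 1.** *A satisfiable binary QCSP with a semi-compatible BTP ordering has a solution in which every existential variable is constant or is a function of a single earlier universal variable.*

*Proof.* This is trivial without universal variables. Otherwise, enforce QAC and apply Theorem 1 with $U$ the set of all universal variables. Each part contains one universal variable. Playing winning strategies for the parts side by side gives the required solution. □

The following example shows that late variables cannot be separated in this way.

**Example 1.** Let $m\ge1$ and take the prefix $\forall y_0\cdots\forall y_m\exists z$. Each $y_i$ is Boolean, and $D(z)$ is $\{0,1\}^{m+1}$ without the all-ones tuple. Require $y_i$ to equal coordinate $i$ of $z$. This problem is QAC, and $y_0,z,y_1,\dots,y_m$ is a BTP ordering with $m$ late variables. The problem is unsatisfiable, but deleting any one universal variable makes it satisfiable.

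## Complexity of the Classes

Theorem 1 bounds the complexity in terms of the reduced prefix. We show that these bounds are exact. The symbols $\exists^*$ and $\forall^*$ denote possibly empty runs of quantifiers.

**Theorem 2.** *Consider the satisfiability of binary QCSPs given with a BTP ordering, with no bound on the number of punctual variables or on their positions in the prefix.*

1. *For every fixed $m\geq0$, the case of at most $m$ late variables is NP-complete. So is the case of semi-compatible orderings, which is hard even with a single Boolean universal variable.*
2. *For every fixed $k\geq1$, the case of reduced prefixes of the form $(\forall^*\exists^*)^k$ is $\Pi^p_{2k}$-complete. The case of reduced prefixes of the form $\exists^*(\forall^*\exists^*)^k$ is $\Sigma^p_{2k+1}$-complete.*
3. *The unrestricted case is PSPACE-complete.*

*All hardness results hold for QAC problems with $d\le3$.*

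For $d\le2$, binary QCSPs are instances of quantified 2-satisfiability and are decidable in polynomial time (Aspvall, Plass, and Tarjan 1979). For unbounded domains, part 3 already follows from Gottlob, Greco, and Scarcello (2005), since trees have the BTP.

All our lower bounds use one construction. A final universal switch selects one of two tests that must be passed by the same earlier choices. A similar switch appears in the "squishing" reduction of Eriksson et al. (2026).

Let $\Phi$ be a quantified 3-CNF formula on variables $v_1,v_2,\dots$, whose last block is existential and possibly empty. We assume that each variable occurs in a clause and that each clause has three literals, with repetitions allowed. The problem $P_\Phi$ has the following variables:

- a universal $y_i\in\{0,1\}$ for each universal $v_i$;
- an existential *occurrence variable* $o_{c,p}\in\{0,1\}$ for each clause $c$ and position $p\in\{1,2,3\}$, standing for the variable of $\Phi$ at that position;
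- a universal switch $s\in\{0,1\}$;
- an existential $w_i\in\{\bot,0,1\}$ for each $v_i$, and existential $z_c,z'_c\in\{\bot,0,1\}$ for each clause $c$.

To form the prefix, replace each universal $v_i$ by $y_i$ and each existential $v_i$ by its occurrence variables. Put the occurrence variables of a universal $v_i$ in the next existential block. Then append $\forall s$, followed by all $w_i,z_c,z'_c$. The constraints, for all $i$ and $c$, are:

- (C1) $s=0$ if and only if $w_i\ne\bot$.
- (C2) If $w_i\neq\bot$, then each occurrence variable of $v_i$ equals $w_i$.
- (C3) For universal $v_i$: if $w_i\neq\bot$, then $y_i=w_i$.
- (C4) If $s=1$, then $z_c\ne\bot$. If $z_c=1$, then $z'_c\ne\bot$.
- (C5) If $z_c=0$, then $o_{c,1}$ satisfies the first literal of $c$. If $z'_c=0$, then $o_{c,2}$ satisfies the second. If $z'_c=1$, then $o_{c,3}$ satisfies the third.
- (C6) If $w_i\ne\bot$, then $z_c=\bot$ and $z'_c=\bot$.

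Each item is a conjunction of binary constraints. Let $\Delta_1$ list $s$, then all $w_i$, all $z_c$, all $z'_c$, all occurrence variables, and finally all $y_i$.

**Lemma 5.** *$P_\Phi$ is QAC, and it is satisfiable if and only if $\Phi$ is true. The ordering $\Delta_1$ is a BTP ordering for which $s$ is punctual.*

*Proof.* Each constraint on a universal variable joins it to a later existential variable. Inspection of (C1)–(C6) shows that no support is empty. So $P_\Phi$ is QAC.

Fix the variables before $s$ in the prefix. If $s=0$, every $w_i$ must be Boolean and all $z_c,z'_c$ must be $\bot$. The constraints can then be met exactly when, for each $i$, the occurrence variables of $v_i$ agree with each other, and with $y_i$ if $v_i$ is universal. If $s=1$, every $w_i$ must be $\bot$. By (C4) and (C5), the constraints can then be met exactly when each clause has a satisfied literal. Both tests must be passed, so $P_\Phi$ is equivalent to $\Phi$.

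For the BTP, it suffices to compare supports that are not the full domain and that come from two different predecessors.

- The variable $s$ has no predecessor. Each $w_i$ and each $y_i$ has only one constrained predecessor.
- At $z_c$, the relevant supports are $\{0,1\}$, from $s=1$, and $\{\bot\}$, from any $w_i\neq\bot$. These assignments are incompatible by (C1).
- At $z'_c$, they are $\{0,1\}$, from $z_c=1$, and $\{\bot\}$, from any $w_i\neq\bot$. These assignments are incompatible by (C6).
- An occurrence variable has two constrained predecessors: one $w_i$ and one of $z_c,z'_c$. Only their Boolean values restrict it, and these are incompatible by (C6).

Finally, $s$ is punctual because it comes first. □

*Proof of Theorem 2.* For the upper bounds, enforce QAC and let $U$ be the set of punctual variables. By Theorem 1, it suffices to decide the at most $n$ problems $P_u$. If $U$ is empty, we treat $P$ itself in the same way.

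In part 1, each of these problems has at most $m+1$ universal variables. Its solutions are trees with $O(nd^{m+1})$ nodes, which can be guessed and checked in polynomial time.

In part 2, write $P_u$ as $\mathcal Q_1\,\forall u\,\mathcal Q_2\,\psi$, where $\mathcal Q_1\mathcal Q_2$ is the reduced prefix. Replace $\forall u\,\mathcal Q_2\,\psi$ by the conjunction, over $a\in D(u)$, of copies of $\mathcal Q_2\,\psi$ in which $u=a$ and the variables of $\mathcal Q_2$ are fresh. Merge the copies of $\mathcal Q_2$ position by position. The result is an equivalent sentence of polynomial size whose prefix has the same form as the reduced prefix. The classes $\Pi^p_{2k}$ and $\Sigma^p_{2k+1}$ are closed under conjunctions of polynomially many instances, so the bounds follow. In part 3, every QCSP is in PSPACE.

For the lower bounds, we use Lemma 5. The reduced prefix of $P_\Phi$ under $\Delta_1$ has the same form as the prefix of $\Phi$. Evaluating quantified 3-CNF formulas is complete for the stated class under each prefix form in part 2, and is PSPACE-complete in general (Stockmeyer 1976; Wrathall 1976). If $\Phi$ is purely existential, then $s$ is the only universal variable and $\Delta_1$ is semi-compatible. This gives NP-hardness. □

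## Extended Tractable Classes

We call a class tractable if both membership and satisfiability can be decided in polynomial time. By Theorem 1, further restrictions need only make each $P_u$ easy, and they may do so in a different way for each $u$.

**Bounded angle width**

For a universal variable $u$, let $X_u$ and $Z_u$ be the sets of existential variables before and after $u$ in the prefix.

**Definition 5.** *A set $K\subseteq X_u$ is an angle cover at $u$ if the existential variables outside $K$ have an ordering such that:*

1. *it is a BTP ordering of the problem induced by these variables;*
2. *for each $x\in X_u\setminus K$, all supports $R_{zx}(\alpha)$ with $z\in Z_u$ preceding $x$ in this ordering are pairwise comparable.*

*The angle width of $P$ is the least $k$ such that every universal variable has an angle cover of size at most $k$.*

If $P$ has a BTP ordering, then $X_u$ is an angle cover at $u$, so the width is defined.

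**Theorem 3.** *For each $k$, the QAC binary QCSPs that have a semi-compatible BTP ordering and angle width at most $k$ can be recognized and decided in time $(n^k+d^k)\,\mathrm{poly}(n,d)$, where the polynomial does not depend on $k$. For $k=0$, this class properly contains the broken-angle class.*

*Proof.* Proposition 1 and Lemma 1 find a semi-compatible BTP ordering if there is one. Without universal variables, $P$ is then a CSP with the BTP. Otherwise, for each universal $u$, try all $K\subseteq X_u$ of size at most $k$. Each condition in Definition 5 concerns one variable and its set of predecessors, and remains true when that set shrinks. So the removal procedure of Proposition 1, run with these conditions, tests whether $K$ is an angle cover.

By Theorem 1, it remains to decide each $P_u$, whose prefix is $\exists X_u\forall u\exists Z_u$. Let $K$ be the cover found at $u$. For each of the at most $d^k$ consistent assignments $\xi$ to $K$, form the following CSP.

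- Its variables are those of $X_u\setminus K$, and a copy $z^a$ of each $z\in Z_u$ for each $a\in D(u)$.
- Each domain keeps the values compatible with $\xi$. The domain of $z^a$ keeps only those that are also compatible with $u=a$.
- The original constraints are imposed on each *layer* $(X_u\setminus K)\cup\{z^a:z\in Z_u\}$.

The relations between $X_u$ and $u$ are complete. Hence $P_u$ is satisfiable if and only if one of these CSPs is.

Order such a CSP as in Definition 5, with the copies of each variable consecutive. A triple inside one layer satisfies the BTP by condition 1. Consider a triple that is not inside one layer. If it ends at a copy $z^a$, one of its other variables lies outside layer $a$ and does not constrain $z^a$. If it ends at $x\in X_u\setminus K$, both other variables are copies, and condition 2 applies. So the CSP has the BTP and is decidable in polynomial time.

Now suppose that $\Delta$ places $P$ in the broken-angle class. Every variable of $Z_u$ lies in a later block than every variable of $X_u$. Hence $\Delta$, restricted to the existential variables, shows that the empty set is an angle cover at each $u$. Example 2 shows that the containment is proper. □

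**Example 2.** Consider the Boolean problem
$$\forall u\,\exists x\,\forall u'\,\exists z\,\exists z'\;(z=u\ \wedge\ x=z\ \wedge\ z'=u').$$
It is QAC, and $u,u',z,x,z'$ is a semi-compatible BTP ordering. The ordering $x,z,z'$ shows that its angle width is $0$. In any semi-compatible ordering, $u$ precedes $x$ and $z$. If $x$ precedes $z$, the compatible values $u=0$ and $x=1$ violate the BTP at $z$. If $z$ precedes $x$, the two values of $z$ violate the broken-angle condition at $x$.

**Bounded treewidth**

Chen (2004) proved that QCSPs are decidable in polynomial time when the domain size, the treewidth of the constraint graph and the number of blocks are bounded by constants. With a BTP ordering, only the blocks that contain late variables need to be counted.

**Theorem 4.** *Fix $d$, $w$ and $k$. Consider the QAC binary QCSPs with domain size at most $d$ and treewidth at most $w$ that have a BTP ordering whose late variables lie in at most $k$ blocks. They form a tractable class, with no bound on the total number of blocks.*

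*Proof.* Treewidth at most $w$ is recognizable in polynomial time (Bodlaender 1996). For each choice of at most $k$ universal blocks, apply Proposition 1 to the set $U$ of universal variables outside them. This decides membership.

Take a successful choice. If $U$ is empty, Chen's theorem applies to $P$. Otherwise each $P_u$ has treewidth at most $w$ and at most $k+1$ universal blocks. Chen's theorem decides each $P_u$, and Theorem 1 then decides $P$. □

## The Min-of-max Extendable Class

Min-of-max extendability is a generalization of the BTP due to Cooper, Jeavons, and Salamon (2010).

**Definition 6.** *A QAC problem with totally ordered domains is min-of-max extendable under $\Delta$ if, for all distinct $x,x'<_\Delta z$ and all $(\alpha,\beta)\in R_{xx'}$, the value*
$$\min\bigl(\max R_{xz}(\alpha),\ \max R_{x'z}(\beta)\bigr)$$
*belongs to both supports.*

Comparable nonempty supports always meet this condition. Theorem 5 of Gao, Yin, and Zhou (2011) is the min-of-max counterpart of their theorem for the BTP. It assumes a semi-compatible ordering and an analogue of the broken-angle condition. When the angle conditions are dropped, the two classes have different completeness results.

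**Theorem 5.** *Satisfiability is PSPACE-complete for QAC binary QCSPs with $d\le3$ that are min-of-max extendable under a semi-compatible ordering. This holds even if that ordering becomes a BTP ordering after the deletion of one Boolean variable.*

*Proof.* Membership is clear. For hardness we use $P_\Phi$, with the domains ordered by $\bot<0<1$. Obtain $\Delta_2$ from $\Delta_1$ by moving the $y_i$ to the front, in prefix order. All universal variables now come first and in prefix order, so $\Delta_2$ is semi-compatible.

The variable $y_i$ constrains only $w_i$. By Lemma 5, the BTP therefore holds for all triples except those of the form $(y_i,s,w_i)$. In particular, it holds after $s$ is deleted.

In an exceptional triple, $y_i=a$ has support $\{\bot,a\}$. If $s=0$, the other support is $\{0,1\}$, and the smaller of the two maxima is $a$. If $s=1$, the other support is $\{\bot\}$, and the smaller maximum is $\bot$. In both cases this value belongs to both supports. So $P_\Phi$ is min-of-max extendable under $\Delta_2$, and Lemma 5 completes the reduction. □

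Theorem 1 also fails for this class without any complexity assumption. Take $\Phi=\forall v_1\forall v_2\,(v_1\vee v_2\vee v_2)$. Then $P_\Phi$ is unsatisfiable. It becomes satisfiable if $s$ is deleted, by using $\bot$ wherever it is available. It also becomes satisfiable if both $y_1$ and $y_2$ are deleted.

## Conclusions

We have separated the roles of the two requirements that define the broken-angle class. In a QAC binary QCSP with a BTP ordering, punctual universal variables can be treated one at a time, and only late variables contribute to alternation. Semi-compatibility alone therefore gives an NP-complete class, and a bound on the angle width makes it tractable. Replacing the BTP by min-of-max extendability, or exempting one Boolean variable from it, restores PSPACE-completeness.

Two questions remain open here. We find an ordering with at most $m$ late variables in polynomial time only for fixed $m$, and we do not know the complexity of minimizing $m$. It would also be interesting to know whether any of the other variable elimination patterns classified by Cohen et al. (2015) admits a similar decomposition.
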